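# EXACT GENERATION OF LOG-CONCAVE RANDOM VARIABLES FROM A FIXED NUMBER OF VALUES OF THE CHARACTERISTIC FUNCTION AT COMPLEX POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that every log-concave random variable, continuous or integer-valued, can be generated exactly from at most $N$ values of its characteristic function, where $N$ is an absolute constant. The bound holds in every run, and no integral is evaluated. We assume exact real arithmetic, an arbitrary known upper bound on the variance, and a subprogram that returns the characteristic function at a complex point or reports that it diverges there. No such bound exists if the points are confined to a fixed strip about the real axis, or if log-concavity is weakened to unimodality.

## 1. INTRODUCTION

Suppose that a random variable $X$ has to be simulated, and that its law is available only through a subprogram for its characteristic function $\phi$. Devroye [1] dominated the density by a curve $\min(c,k/x^2)$ and applied the *rejection* method, at the price of one Fourier integral per trial. He later replaced the integral by approximations that are refined until a decision can be made [2]. This *series* method is exact, but the number of values of $\phi$ that it uses is unbounded. Further exact methods rely on convexity of $\phi$ [3] or on the inversion integral [4, 5]. Recent approximate methods are given in [6, 7].

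More is known when the density can be evaluated. Log-concave densities with known mode can then be handled in uniformly bounded expected time [8]. Generators whose time is bounded in *every* run go back to the one-liners of [9]. Greaves [10] has found such generators for the gamma, Poisson and binomial families, and Devroye [11] obtains them by the *acceptance-complement* method of Kronmal and Peterson [12].

In this paper we obtain a bound valid in every run from the characteristic function, for all log-concave laws at once, under the assumptions stated in the abstract. Neither the mode nor any value of the density is needed, and $\phi$ need not be integrable. We know of no earlier result of this kind, even for the subclass of sums of independent Bernoulli variables.

Several ingredients are borrowed. Exponential tilting is the basis of the saddlepoint method [13]. The use of unbiased estimates in a rejection step, and the difficulty of keeping them nonnegative, are discussed in [14, 15]. Estimating a series by one random term is standard [16]. We add two devices. First, we draw the tilt at random and let it determine the candidate, so that no saddlepoint equation has to be solved. Second, we locate the two edges of the density from four values of $\phi$ and cancel their effect at high frequencies. The second device is related in spirit to the removal of jumps in the acceleration of Fourier series [17].

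## 2. MAIN RESULTS

An *operation* is the generation of a uniform variate, or an arithmetic operation, comparison, integer part or elementary function applied to exact real numbers. An *evaluation* at a complex point $t$ returns $\phi(t)=Ee^{itX}$ if $E|e^{itX}|<\infty$, and the symbol $\infty$ otherwise. We write $M(z)=\phi(-iz)=Ee^{zX}$.

Let $\nu_0$ be Lebesgue measure. For $\delta>0$, let $\nu_\delta$ give mass $\delta$ to each point of $\delta\mathbb Z$. We call $X$ *log-concave with span $\delta$* if its density $f$ with respect to $\nu_\delta$ is a log-concave function on $\mathbb R$. For $\delta=1$ these are the usual log-concave laws on the integers. We take $f$ upper semicontinuous. If $\delta>0$, we also take it log-linear between the atoms of $X$ and zero outside their convex hull. Let $[x]$ be a lattice point nearest to $x$, with $[x]=x$ if $\delta=0$.

**THEOREM 1.** *There exist an absolute constant $N$ and an algorithm with the following property. Let $X$ be log-concave with span $\delta\in\{0,1\}$, and let $S>0$ satisfy $\operatorname{Var}X\le S^2$. Given $\delta$, $S$ and access to evaluations of $\phi$, the algorithm returns a random variable distributed exactly as $X$. Every run uses at most $N$ evaluations and $N$ operations.*

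After two preparatory lemmas, we derive a dominating curve for the tilt (Inequality 1) and a high-frequency bound (Inequality 2). The latter yields a positive unbiased estimate of the density (Lemma 3). The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed.

The first lemma collects facts of a familiar kind.

**LEMMA 1.** *Let $X$ be log-concave with span $\delta$, mean $m$ and variance $\sigma^2$. Put $\tau=\sigma+\delta$.*

(a) *$\max f\ge c/\tau$, and $f(x)\le (C/\tau)e^{-c|x-m|/\tau}$ for all $x$.*

(b) *If $\sigma\ge\delta$, then $E|X-m|\ge c\tau$, and $f\ge c/\tau$ on an interval containing $[m-c\tau,m+c\tau]$. If $\delta>0$, the endpoints of this interval are lattice points.*

(c) *$E|X-m|^3\le C\sigma^2\tau$.*

(d) *If $\delta=1$ and $\sigma\le1$, then $\sigma^2\le C\{f(j)+(|j-m|-1)_+\}$ for every integer $j$.*

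(e) *$f([x])\ge c/\tau$ whenever $|x-m|\le c\tau$.*

*Proof.* Let $H=\max f=f(x^*)$, where $x^*$ is a lattice point if $\delta>0$. Then $H\delta\le1$. The interval $\{f\ge H/e\}$ has length at most $e/H+\delta<4/H$. By concavity of $\log f$,
$$f(x)\le H\exp(1-H|x-x^*|/4).$$
Hence $\tau+|m-x^*|\le C/H$. Chebyshev's inequality gives $3/4\le H(4\sigma+\delta)$. This proves (a).

Let $\sigma\ge\delta$. Part (a) gives (c) and $E(X-m)^4\le C\sigma^4$. By Hölder's inequality, $E(X-m)_+=\frac12E|X-m|\ge3\alpha\sigma$ for an absolute $\alpha>0$. The events $X-m\le\alpha\sigma$ and $X-m>\sigma/\alpha$ each contribute at most $\alpha\sigma$ to this expectation. Thus $P(\alpha\sigma<X-m\le\sigma/\alpha)\ge\alpha^2$, and $f\ge c/\tau$ at some (lattice) point of this range. The same holds to the left of $m$. Log-concavity gives (b), and (e) follows.

By scaling, it remains to treat $\delta=1$, $\sigma\le1$. Here $H\ge c$. For integers $j>x^*$ and $i\ge0$, log-concavity gives $f(j+i)\le f(j)f(x^*+i)/H\le Cf(j)e^{-ci}$. So $Z=X-j+1$ satisfies
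$$EZ_+^p\le Cf(j),\qquad p=1,2,3, \tag{1}$$
and a mirror inequality holds for $j<x^*$. Since $\sigma^2\ge H\{f(x^*-1)+f(x^*+1)\}$, we get $E|X-x^*|^3\le C\sigma^2$, and hence (c).

Part (d) is clear for $j=x^*$, so by symmetry let $j>x^*$. By (1),
$$EZ_-=EZ_++j-1-m\le Cf(j)+(|j-m|-1)_+ .$$
If $j-1>x^*$, then $EZ_-\ge H\ge c\sigma^2$. If $j-1=x^*$, then $EZ_-^2\le Cf(x^*-1)\le CEZ_-$, and we use $\sigma^2\le EZ_+^2+EZ_-^2$. This proves (d).

Finally, let $|x-m|\le1/4$. Then $f([x])\ge c\sigma^2$ by (d), and $f([x])\ge1-16\sigma^2$ by Chebyshev's inequality. Together these give (e). ∎

From now on $X$ is as in Theorem 1. For $a$ in the interval $\mathcal D=\{a\in\mathbb R:M(a)<\infty\}$, the *tilted* density $f_a(x)=f(x)e^{ax}/M(a)$ is log-concave with the same span. Write $m_a,\sigma_a,\tau_a,E_a,P_a$ for the corresponding quantities, and omit the index when $a=0$. Define
$$K(a)=\log M(a)+\frac\delta2\log\cosh a,$$
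so that
$$K'(a)=m_a+\frac\delta2\tanh a,\qquad K''(a)=\sigma_a^2+\frac{\delta}{2\cosh^2a}>0 .$$

**LEMMA 2.** *There is a $c_1\in(0,\frac12]$ such that $b\in\mathcal D$ and $|a-b|\le c_1/\tau_b$ imply $a\in\mathcal D$ and*
$$c\,f_b(x)e^{(a-b)(x-m_b)}\le f_a(x)\le \frac C{\tau_b}e^{-c|x-m_b|/\tau_b},\tag{2}$$
$$\tfrac12\sigma_b\le\sigma_a\le2\sigma_b,\qquad \tfrac14K''(b)\le K''(a)\le4K''(b).\tag{3}$$

*Proof.* For small $c_1$, Jensen's inequality and Lemma 1(a) give $1\le E_be^{(a-b)(X-m_b)}\le C$. This yields $a\in\mathcal D$ and (2), and (2) gives $\tau_a\le C\tau_b$. The derivative of $\sigma_a^2$ is $E_a(X-m_a)^3$, whose modulus is at most $C\tau_b\sigma_a^2$ by Lemma 1(c). Also $|(\log\cosh^2a)'|\le2$. So (3) holds once $c_1$ is small enough. ∎

In particular, $\mathcal D$ is open. If $x$ is interior to the convex hull of the support of $X$, then $\log M(a)-ax$ tends to infinity at both ends of $\mathcal D$, so $x=m_a$ for some $a$. It follows that $K'$ maps $\mathcal D$ increasingly onto the open interval
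$$I=(\inf\operatorname{supp}X-\delta/2,\ \sup\operatorname{supp}X+\delta/2).$$
The function $\bar f(x)=f([x])$ is a Lebesgue probability density on $I$. It suffices to generate a variate with density $\bar f$ and round it.

***Inequality 1.*** *Let $b\in\mathcal D$, $x=K'(b)$ and $\lambda(x)=\tau+|x-m|$. Then*
$$\tau_b\le C\lambda(x),\tag{4}$$
$$\lambda(x)\,\bar f(x)\,K''(b)\le C\min(\tau^2,b^{-2}).\tag{5}$$

*Proof.* By symmetry let $b\ge0$. Then $m\le m_b\le x$, and tilting increases $X$ stochastically. Therefore
$$E_b|X-m_b|=2E_b(X-m_b)_-\le2\{m_b-m+E(X-m)_-\}\le2\lambda(x).$$
If $\sigma_b\ge\delta$, Lemma 1(b) gives (4). Otherwise $\tau_b\le2\delta\le2\tau$.

Put $w=\tau\bar f(x)$. By Lemma 1(a), $w\le Ce^{-c|x-m|/\tau}$, so the left side of (5) is at most $C\sqrt w\,K''(b)$. If $b\le c_1/\tau$, then $K''(b)\le4\tau^2$ by (3), and (5) holds. For larger $b$ it is enough to prove
$$\sqrt w\,\sigma_b^2\le C/b^2,\tag{6}$$
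because $\cosh^{-2}b\le C/b^2$. Let $k=[x]$. Since $\frac12(1-\tanh b)\le e^{-2b}$, we have $k\ge m_b-\delta e^{-2b}$.

Suppose that $\sigma_b\ge\delta$. By Lemma 1(a,b), $f_b(k)\le Cf_b(y)$ at $y=m_b-c\tau_b$. Hence
$$w=\tau f(k)\le C\tau f(y)e^{-b(k-y)}\le Ce^{-cb\sigma_b},$$
which implies (6).

Suppose that $\delta=1$ and $\sigma_b<1$. As $0<m_b-(k-1)\le1+e^{-2b}$, Lemma 1(d) gives $\sigma_b^2\le C\{f_b(k-1)+e^{-2b}\}$. Moreover,
$$f(k)f_b(k-1)=f(k-1)f_b(k)e^{-b}\le Ce^{-b}/\tau .$$
Thus $w\sigma_b^2\le Ce^{-b}$, and $\sqrt w\,\sigma_b^2\le(w\sigma_b^2)^{1/2}\le Ce^{-b/2}$. Again (6) holds. ∎

We next need the density itself. A log-concave density may have a jump or a very steep slope at either edge. Its characteristic function may then decay only as $1/t$, and sampling the inversion integral at a random frequency gives an unbounded estimate. We therefore multiply the density by a function that equals one at the point of interest and vanishes near both edges.

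Fix $\gamma\in(0,1)$. Let $Y$ be log-concave with span $\eta\ge0$, and let its density $g$ satisfy
$$g(y)\le\gamma^{-1}e^{-2\gamma|y|}\ \text{ for all }y,\qquad g(y)\ge\gamma\ \text{ for }|y|\le\gamma.\tag{7}$$
Put $G(z)=Ee^{zY}$ and $\Omega=\pi/\eta\le\infty$. For $s>0$ define
$$\xi_\pm=\pm\log\frac{G(\pm(s+1))}{G(\pm s)},\qquad \beta_\pm=\frac1{e^{\gamma|\xi_\pm|}-1},$$
with $\xi_\pm=\pm\infty$ and $\beta_\pm=0$ if $G(\pm(s+1))=\infty$. Let
$$h(y)=\{1-\beta_+(e^{\gamma y}-1)\}\{1-\beta_-(e^{-\gamma y}-1)\}.$$
With $A_\pm=\beta_\pm+\beta_+\beta_-$, expanding the product gives
$$\Psi(t):=E\,h(Y)e^{itY}=G(it)-\sum_\pm A_\pm\{G(\pm\gamma+it)-G(it)\}.\tag{8}$$

***Inequality 2.*** *There are $s_0,c_2,C>0$, depending only on $\gamma$, such that $s\ge s_0$ and $s\eta\le c_2$ imply $\pm\xi_\pm\ge\gamma/2$ and*
$$|\Psi(t)|\le C\Big(\frac s{t^2}+\frac1{st}\Big),\qquad0<t\le\Omega.\tag{9}$$

*Proof.* In this proof, constants may depend on $\gamma$. We take $s_0\ge2$ large and $c_2$ small. We first show that
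$$(\log g)'\ge-Cs\ \text{ on the interior of the support to the left of }\xi_+,\tag{10}$$
and that, if $\xi_+$ is finite, then $\xi_+\ge\gamma/2$ and
$$g(\xi_++d)\le Ce^{-sd},\qquad d\ge0.\tag{11}$$

If $G(s+1)=\infty$, then the support is unbounded above and $(\log g)'\ge-(s+1)$ on its interior, which is (10). Otherwise, by the mean value theorem, $\xi_+$ is the mean of the tilted density $g_u$ for some $u\in(s,s+1)$. By (7), $G(u)\ge c$ and
$$\int(y-\gamma/2)e^{uy}g\,d\nu_\eta\ge ce^{3\gamma u/4}-Ce^{\gamma u/2}>0 .$$
Thus $\xi_+\ge\gamma/2$.

Let $x\ge0$. By (7) and unimodality, $g\ge\gamma^2g(x)$ on $[-\gamma,x]$. So $g_u\ge c\,g_u(x)$ on $[x-\gamma/u,x]$, a set of $\nu_\eta$-measure at least $\gamma/(2u)$. This gives $g_u(x)\le Cs$. For $x<0$ we have $g_u(x)\le g(x)/G(u)\le C$.

Let $\sigma'$ be the standard deviation under $g_u$, and put $\tau'=\sigma'+\eta$. Lemma 1(a) now gives $\tau'\ge c/s$, and so $\sigma'\ge\eta$ for small $c_2$. By Lemma 1(a,b), $g_u\le C/\tau'$ everywhere, and $g_u\ge c/\tau'$ within $c\tau'$ of $\xi_+$. The slope of the concave function $\log g_u$ at $\xi_+$ is therefore at least $-C/\tau'\ge-Cs$, which gives (10). Also $g_u(\xi_++d)\le Cg_u(\xi_+)$, which gives (11). The mirror statements hold for $\xi_-$. In particular, $\beta_\pm\le C$.

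Split $hg=k_-+k_0+k_+$ into its parts to the left of, inside, and to the right of $J=(\xi_-,\xi_+)$. Write $\mathcal V$ for total variation on $\mathbb R$. The function $|k_+|$ is a product of log-concave functions, and is thus unimodal. By (11),
$$|k_+(\xi_++d)|\le C(e^{\gamma d}-1)e^{-sd}\le C/s .$$
The same applies to $k_-$. Hence $\mathcal V(k_\pm)\le C/s$.

On $J$ we have $h\ge0$ and, by (10) and its mirror, $|g'|\le Csg$. Log-concavity gives $g''\le g'^2/g\le Cs|g'|$ on $J$, in the sense of measures. The function $k_0$ is continuous, since $h$ vanishes at the finite endpoints of $J$. Its distributional second derivative is therefore bounded above by the measure with density
$$\{|h''|g+2|h'||g'|+Cs\,h|g'|\}1_J,$$
together with atoms of mass $|h'|g$ at the finite endpoints of $J$.

Now $|h|+|h'|+|h''|\le Ce^{\gamma|y|}$, and the variation of $g$ on a unit interval is at most twice its supremum there. By (7), the measure just described has mass at most $Cs$. Since $k_0'$ vanishes at $\pm\infty$, its positive and negative variations are equal. Hence $\mathcal V(k_0')\le Cs$.

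Integration by parts, once for $k_\pm$ and twice for $k_0$, gives
$$\Big|\int k_\pm e^{ity}d\nu_\eta\Big|\le\frac{C\,\mathcal V(k_\pm)}t,\qquad\Big|\int k_0e^{ity}d\nu_\eta\Big|\le\frac{C\,\mathcal V(k_0')}{t^2}.$$
When $\eta>0$ we sum by parts instead, using $|1-e^{it\eta}|\ge2t\eta/\pi$. The absolute first and second lattice differences of a function $k$ sum to at most $\mathcal V(k)$ and $\eta\mathcal V(k')$ respectively. This proves (9). ∎

For $|r|\le\gamma$, the function $e^{ry}g(y)$ is unimodal and bounded by $1/\gamma$. One integration or summation by parts therefore also gives
$$|G(r+it)|\le C/t,\qquad|r|\le\gamma,\quad0<t\le\Omega.\tag{12}$$

**LEMMA 3.** *Let numbers $a,x,v$ be given. Suppose that for some $b\in\mathcal D$, which need not be known,*
$$x=K'(b),\qquad|a-b|\le c_1/\tau_b,\qquad\tfrac14K''(b)\le v\le4K''(b).\tag{13}$$
*Then with at most $C$ evaluations and operations one can generate a random variable $\hat f$ such that $E\hat f=\bar f(x)$ and, in every run,*
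$$\tfrac12\bar f(x)\le\hat f\le\tfrac32\bar f(x).$$

*Proof.* Let $k=[x]$. Then $k=m_b$ if $\delta=0$, and $|k-m_b|<1$ if $\delta=1$. Since $\bar f(x)=M(a)e^{-ak}f_a(k)$, it suffices to estimate $f_a(k)$. Let $U$ be uniform $(0,1)$. The large constant $v_0$ below is determined in Case 1.

*Case 1: $\delta=0$ or $v>v_0$.* For large $v_0$, (13) shows that $\sigma_b\ge\delta$, that $c\tau_b\le\sqrt v\le C\tau_b$, and that $|k-m_b|/\tau_b$ is as small as we wish. Under $P_a$, the variable $Y=(X-k)/\sqrt v$ has span $\eta=\delta/\sqrt v$, and
$$g(y)=\sqrt v\,f_a(k+y\sqrt v),\qquad G(z)=e^{-zk/\sqrt v}\,\frac{M(a+z/\sqrt v)}{M(a)}.$$
By (2) and Lemma 1(b), condition (7) holds with an absolute $\gamma$, the same for all large $v_0$. Enlarge $v_0$ so that $\sqrt{\pi\eta}\le c_2$. We must estimate
$$g(0)=\frac1\pi\operatorname{Re}\int_0^\Omega G(it)\,dt .$$
For $\eta=0$ this is an improper integral. The formula is then valid because $g$ is integrable, of bounded variation, and continuous at $0$.

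Fix $T\ge s_0^2$, and put $T_j=\min(4^jT,\Omega)$ for $j\ge0$. If $T_j=\Omega$, set $\Delta_j=0$. Otherwise take $s=\sqrt{T_j}$, so that $s\eta\le\sqrt{\pi\eta}\le c_2$. Form $A_\pm$ and $\Psi$ with this $s$, and set
$$\begin{aligned}\Delta_j={}&(T_{j+1}-T_j)\,\Psi\big(T_j+U(T_{j+1}-T_j)\big)\\&-i\gamma\sum_\pm(\pm A_\pm)\{G(\pm\gamma U+iT_{j+1})-G(\pm\gamma U+iT_j)\}.\end{aligned}$$
This uses at most eleven values of $G$. By Cauchy's theorem,
$$\int_{T_j}^{T_{j+1}}\{G(\pm\gamma+it)-G(it)\}\,dt=-i\int_0^{\pm\gamma}\{G(r+iT_{j+1})-G(r+iT_j)\}\,dr .$$
Together with (8), (9) and (12), this gives
$$E\Delta_j=\int_{T_j}^{T_{j+1}}G(it)\,dt,\qquad|\Delta_j|\le C\,2^{-j}T^{-1/2}.\tag{14}$$

Let $L=\lfloor-\log_2U'\rfloor$, where $U'$ is another independent uniform $(0,1)$ variate. Then $P(L=j)=2^{-j-1}$. Put
$$\hat g=\frac1\pi\operatorname{Re}\Big\{\frac{T_0}n\sum_{l=0}^{n-1}G\Big(\frac{i(l+U)T_0}n\Big)+2^{L+1}\Delta_L\Big\}.$$
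By (14), $E\hat g=g(0)$. Since $|G'(it)|\le E|Y|\le C$, in every run
$$|\hat g-g(0)|\le CT^2/n+CT^{-1/2}.$$
Choose the absolute constants $T$ and then $n$ so that the right side is at most $\gamma/2\le g(0)/2$. Then $\hat g/\sqrt v$ is the required estimate of $f_a(k)$.

*Case 2: $\delta=1$ and $v\le v_0$.* Here $\sigma_b\le C$. By (2) and Lemma 1(b,d),
$$f_a(k)\ge cf_b(k)\ge c\sigma_b^2 .$$
By (3), $\sigma_a\le2\sigma_b$ and $|m_a-k|\le C$. We use the aliasing identity for the trapezoidal rule (see [18]) with a random shift. With $t_l=2\pi(l+U)/n$,
$$\frac1n\operatorname{Re}\sum_{l=0}^{n-1}e^{-ikt_l}\frac{M(a+it_l)}{M(a)}=\sum_{r\in\mathbb Z}f_a(k+rn)\cos(2\pi rU).$$
This has mean $f_a(k)$. It differs from $f_a(k)$ by at most
$$P_a(|X-k|\ge n)\le\frac{4\sigma_b^2}{(n-C)^2},$$
which is at most $f_a(k)/2$ for a large absolute $n$. ∎

The algorithm also needs a rough location and scale. For a small constant $c_3\le c_1$, put
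$$\varepsilon_0=\frac{c_3}{S+\delta},\qquad x_0=\frac{K(\varepsilon_0)-K(-\varepsilon_0)}{2\varepsilon_0},\qquad\rho=\frac{\sqrt{K(\varepsilon_0)+K(-\varepsilon_0)}}{\varepsilon_0}.\tag{15}$$
We have $K(0)=0$, $K'(0)=m$ and $\tau^2/3\le K''(0)\le\tau^2$. So (3) gives $\tau/4\le\rho\le2\tau$ and $|x_0-m|\le4c_3\tau$, however large $S$ may be. By Lemma 1(e), we can fix $c_3$ and $c_4$ so that
$$\bar f\ge2\ell,\qquad\text{where }\ \ell(x)=\frac{c_4}\rho\,1\{|x-x_0|\le c_4\rho\}.\tag{16}$$
The area under $\ell$ is $q=2c_4^2\le\frac12$.

The known function $\Lambda(x)=\rho+|x-x_0|$ lies between $c\lambda(x)$ and $C\lambda(x)$. By (4), we can fix $c_5$ so that
$$\frac{c_5}{\Lambda(K'(b))}\le\frac{c_1}{2\tau_b}\qquad\text{for all }b\in\mathcal D.\tag{17}$$
A last constant $C_1\ge1$ is chosen in the proof below. Fix an integer $n_0$ such that
$$p:=1-\Big(1-\frac{1-q}{4C_1}\Big)^{n_0}\ge1-q .$$

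***Algorithm***

(1) Compute $x_0$ and $\rho$ from (15). Perform the trial in steps 2–4 until it succeeds, but at most $n_0$ times. Then go to 5.

(2) Generate $V_1,V_2$ uniform $(-1,1)$ and $U_1,U_2$ uniform $(0,1)$, all independent. Set $a\leftarrow V_1/(\rho V_2)$ and $\varepsilon\leftarrow c_5U_1/\rho$. The trial fails if $V_2=0$ or if one of $M(a\pm\varepsilon)$ is infinite.

(3) Set
$$v\leftarrow\frac{K(a+\varepsilon)-2K(a)+K(a-\varepsilon)}{\varepsilon^2},\qquad x\leftarrow\frac{K(a)-K(a-\varepsilon)}\varepsilon+U_2\,\varepsilon v .$$
The trial fails if $\varepsilon\ge c_5/\Lambda(x)$.

(4) Obtain $\hat f$ from Lemma 3. The trial succeeds with probability
$$\{\hat f-\ell(x)\}\,v\,\Lambda(x)\max(\rho^{-2},a^2)/C_1 .\tag{18}$$

(5) If a trial has succeeded, exit with $[x]$ with probability $(1-q)/p$. In all other cases exit with $[x_0+c_4\rho V]$, where $V$ is a new uniform $(-1,1)$ variate.

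*Proof of Theorem 1.* The number $x$ in step 3 lies between the slopes of two adjacent chords of $K$. So $x=K'(b)$ for some $b\in(a-\varepsilon,a+\varepsilon)$. If step 4 is reached, then (17) shows that all of $[a-\varepsilon,a+\varepsilon]$ lies within $c_1/\tau_b$ of $b$. Since $v$ is a value of $K''$ on this interval, (3) gives (13). Thus Lemma 3 applies.

The quantity (18) is nonnegative by (16). As $|a-b|<c_5/\rho$, we have $\max(\rho^{-2},a^2)\le C\max(\tau^{-2},b^2)$. By (5), the quantity (18) is at most one for a suitable absolute $C_1$.

The ratio $V_1/V_2$ has density $\frac14\min(1,y^{-2})$ [1, Lemma 1]. So $(a,\varepsilon,U_2)$ has density $\min(\rho^2,a^{-2})/(4c_5)$ on $\mathbb R\times(0,c_5/\rho)\times(0,1)$. For a Borel set $B\subset I$, put
$$w_\varepsilon(x)=1_B(x)\{\bar f(x)-\ell(x)\}\Lambda(x)\,1\{\varepsilon<c_5/\Lambda(x)\}.$$
Since $\hat f$ is unbiased, a single trial satisfies
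$$P(\text{success},\,x\in B)=\frac1{4c_5C_1}\int_0^{c_5/\rho}\!\!\int_{a\pm\varepsilon\in\mathcal D}\int_0^1w_\varepsilon(x)\,v\,du_2\,da\,d\varepsilon.\tag{19}$$

Fix $\varepsilon$, and let $D(a)=\{K(a+\varepsilon)-K(a)\}/\varepsilon$, a continuous and strictly increasing function. The innermost integral in (19) equals
$$\frac1\varepsilon\int_{D(a-\varepsilon)}^{D(a)}w_\varepsilon(x)\,dx .$$
Consider $x=K'(b)$ with $w_\varepsilon(x)\ne0$. By (17) and Lemma 2, $[b-2\varepsilon,b+2\varepsilon]\subset\mathcal D$. There is a unique $a^*\in(b-\varepsilon,b)$ with $D(a^*)=x$. The set of $a$ for which $a\pm\varepsilon\in\mathcal D$ and $D(a-\varepsilon)\le x\le D(a)$ is exactly $[a^*,a^*+\varepsilon]$, which has length $\varepsilon$. By Fubini's theorem, the two inner integrals in (19) give $\int w_\varepsilon(x)\,dx$. Integrating over $\varepsilon$, we obtain
$$P(\text{success},\,x\in B)=\frac1{4C_1}\int_B(\bar f-\ell).$$

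Each trial therefore succeeds with probability exactly $(1-q)/(4C_1)$, whatever the law of $X$. Some trial succeeds with probability $p$, and its $x$ then has density $(\bar f-\ell)/(1-q)$. The first exit in step 5 is thus taken with probability $1-q$, and before rounding it contributes the density $\bar f-\ell$. The second exit contributes $\ell$. Their sum is $\bar f$, so the output is distributed as $X$.

There are at most $n_0$ trials, and each has bounded cost by Lemma 3. ∎

*Remark 1.* Step 5 is the acceptance-complement principle [12], used after $n_0$ trials instead of one. All loops have bounded length, so the algorithm can be written out without loops.

*Remark 2.* The constants are effective, but we have not computed $N$. The value given by these proofs is far too large for practical use, and we make no claim about stability in floating-point arithmetic.

## 3. LIMITATIONS AND EXAMPLES

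Neither the complex arguments nor log-concavity can simply be dropped from Theorem 1. In the next result, an algorithm may use arbitrary measurable functions of a random seed and of the answers received so far. Only evaluations are counted.

**THEOREM 2.** *Let $N$ be any positive integer. Even when an upper bound on the variance is supplied, no algorithm with at most $N$ evaluations in every run is exact for any one of the following classes:*

(a) *sums of independent Bernoulli variables, if the arguments are confined to a fixed strip $|\operatorname{Im}t|\le b$;*

(b) *log-concave densities, under the same restriction;*

(c) *nonincreasing laws with finite support on $\{0,1,2,\dots\}$, or nonincreasing densities with bounded support on $[0,\infty)$, with all complex arguments allowed.*

*Proof.* Put $d=2N+1$ and let $n\ge d$. Consider the real polynomials $P(w)=\sum_{j=0}^np_jw^j$ with $P(1)=1$, with Lebesgue measure in $(p_1,\dots,p_n)$. If $P$ is a generating function, an evaluation at $t$ returns $P(w)$ at $w=e^{it}$. We may assume that exactly $N$ points $w_1,\dots,w_N$ are used, and that the algorithm is defined for all sequences of answers. All laws below have standard deviation at most $S=2d$.

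Fix the seed. Let $q_j(w)=(w-w_j)(w-\bar w_j)$ and $Q=(w-1)q_1\cdots q_N$, so that $Q$ is real and monic of degree $d$. Divide successively:
$$P=1+(w-1)R_0,\qquad R_{j-1}=r_j+q_jR_j,\quad\deg r_j\le1 .$$
The first $j$ answers, and hence $q_{j+1}$, are determined by $r_1,\dots,r_j$. Division by a fixed monic polynomial is a linear bijection of determinant $\pm1$. By Fubini's theorem and induction, $P\mapsto(r_1,\dots,r_N,R_N)$ is a bijection that preserves Lebesgue measure.

Let $W$ be a real polynomial of degree at most $n-d$, chosen measurably as a function of $Q$. The map $P\mapsto P+QW$ leaves $r_1,\dots,r_N$ unchanged and translates $R_N$ by a function of them. It thus preserves both Lebesgue measure and the output. Suppose that, for every seed, it maps a set $\mathcal E_1$ into a set $\mathcal E_0$. Averaging over the seed gives, for every Borel set $B$,
$$\int_{\mathcal E_1}\operatorname{Prob}_P(\text{output}\in B)\,dP\le\int_{\mathcal E_0}\operatorname{Prob}_P(\text{output}\in B)\,dP.\tag{20}$$

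(a) Take $n=d$. Let $P^*$ be a generating function of degree $d-1$ with distinct negative roots. Choose $\theta>0$ so small that the conditions $|p_j-p_j^*|\le2\theta$ for $1\le j\le d$ and $p_d\ge0$ imply that $p_0,\dots,p_{d-1}$ are positive and that $P$ has at least $d-1$ negative roots. Then all roots are negative, so $P$ is the generating function of a Bernoulli sum.

The coefficients of $Q$ are bounded by $\Gamma=2(1+e^b)^{2N}$. Put $\alpha=\theta/\Gamma$ and $\zeta=2^{-d}\alpha$, and define
$$\mathcal E_1=\{|p_j-p_j^*|\le\theta\ (1\le j<d),\ \ \alpha\le p_d\le\alpha+\zeta\},$$
$$\mathcal E_0=\{|p_j-p_j^*|\le2\theta\ (1\le j<d),\ \ 0\le p_d\le\zeta\}.$$
The choice $W=-\alpha$ maps $\mathcal E_1$ into $\mathcal E_0$. For an exact algorithm, (20) with $B=\{d\}$ gives $\alpha\le2^{d-1}\zeta=\alpha/2$, a contradiction.

(b) Let $Y$ have one of the laws used in (a), and let $X=Y+dZ$ with $Z$ an independent standard normal variable. Then
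$$(\log f)''(x)=-d^{-2}+d^{-4}\operatorname{Var}(Y\mid X=x)\le0,$$
so $X$ is log-concave. Its characteristic function $P(e^{it})e^{-d^2t^2/2}$ carries the same information as before. Apply (20) with $B=(x,\infty)$, and let $\bar\Phi$ be the normal tail function:
$$\alpha\,\bar\Phi\Big(\frac{x-d}d\Big)\le2^{d-1}\Big\{\zeta\,\bar\Phi\Big(\frac{x-d}d\Big)+\bar\Phi\Big(\frac{x-d+1}d\Big)\Big\}.$$
Letting $x\to\infty$ gives the same contradiction.

(c) Take $n=2d$ and $R>4^d(5d+7)$. Fix a probability vector $p_0^*>\dots>p_{d-1}^*>0$, and put $p_j^*=5\zeta(2d+1-j)$ for $d\le j\le2d$. Let $\mathcal E_0$ be the box
$$|p_j-p_j^*|\le2\theta\quad(1\le j<d),\qquad|p_j-p_j^*|\le2\zeta\quad(d\le j\le2d).$$
Let $\mathcal E_1$ be the concentric box with half these widths, translated by $R\zeta$ in the coordinate $p_d$. In both boxes $p_0=1-\sum_{j\ge1}p_j$. Choose $\theta$ and then $\zeta$ so small that both boxes consist of decreasing probability vectors and $\zeta R^{d+1}\le\theta$.

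Write $Q=\sum Q_iw^i$. Let $i$ be the first index that maximizes $|Q_i|R^i$, and take $W=-R\zeta\,w^{d-i}/Q_i$. The coefficient of $w^d$ in $QW$ is $-R\zeta$. For $|j|\le d$, the coefficient of $w^{d+j}$ has modulus at most $\zeta R^{1-j}$. Hence $\mathcal E_1$ is mapped into $\mathcal E_0$.

We have $p_d\ge R\zeta$ on $\mathcal E_1$ and $p_d\le(5d+7)\zeta$ on $\mathcal E_0$. So (20) with $B=\{d\}$ gives $R\le4^d(5d+7)$, a contradiction.

For densities, add an independent uniform $(0,1)$ variable. This multiplies $\phi$ by a known function, and the original variable is recovered as the integer part. ∎

In the examples we use the fact that log-concavity, in both the continuous and the lattice case, is preserved by convolution and by nondegenerate weak limits (see [19]).

*Example 1*

*Sums.* The generation of $X_1+\dots+X_n$, for i.i.d. terms, in constant *average* time was studied in [20]. Suppose that $X_1$ satisfies the hypotheses of Theorem 1. The sum is log-concave, has characteristic function $\phi^n$, and has standard deviation at most $S\sqrt n$. Each value of $\phi^n$ costs one value of $\phi$ and a bounded number of operations in polar form. Thus the sum can be generated exactly in *worst-case* time bounded independently of $n$ and of the law of $X_1$. This includes sums of uniforms, of truncated exponentials, and of dice with any number of faces.

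*Example 2*

*Real-rooted generating functions.* A polynomial generating function with only real roots belongs to a sum of independent Bernoulli variables, and this sum is log-concave. For instance, the number of points of a determinantal process with Hermitian trace-class kernel $0\le\mathcal K\le1$ is a finite or infinite sum of this kind [21], with
$$\phi(t)=\det\{1+(e^{it}-1)\mathcal K\},\qquad\operatorname{Var}X\le\operatorname{tr}\mathcal K .$$
It can therefore be generated exactly from $N$ determinants, whatever the rank of $\mathcal K$. By Theorem 2(a), no fixed number of these determinants would suffice if $t$ had to be real.

*Example 3*

*Some limit distributions.* The limit law of the $(r+1)$-sample Anderson–Darling statistic [22] is that of $\sum_{j\ge1}Z_j/(j(j+1))$, where the $Z_j$ are independent $\chi^2_r$ variables. It is log-concave for $r\ge2$, and its variance is less than $r$. Its characteristic function is
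$$\phi(t)=\Bigg[\frac{-2\pi it}{\cos\big(\frac\pi2\sqrt{1+8it}\big)}\Bigg]^{r/2},\qquad\operatorname{Im}t>-1,$$
and the defining integral diverges elsewhere. For even $r$ no choice of branch is involved, so Theorem 1 gives a loop-free generator in elementary functions, of length independent of $r$. The one-sample case $r=1$, which appears in [1], is not covered.
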